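# How Many Variables Must Be Lifted Before Fill-in? Tight Bounds for Simplex Cuts from Three and Four Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey [11] obtain cuts from two rows of a simplex tableau by starting from a maximal lattice-free set, lifting some integer variables, and computing all remaining coefficients by a fill-in procedure. For two classes of triangles this gives a minimal inequality with no variable lifted, and for the third class they give a condition under which one variable is enough. We show that no constant number is enough for simplices with three or more rows.

For every $m\ge2$ we construct a maximal lattice-free tetrahedron, described by integers of absolute value at most $2m$, for which exactly $m-1$ variables must be lifted before the fill-in function can be minimal. The lower bound allows arbitrary columns and arbitrary valid coefficients, and it extends to all higher dimensions. We then prove that, for fixed $n$, sequentially lifting $O(N^{\lfloor (n-1)/2\rfloor})$ suitable variables is enough for every maximal lattice-free simplex $P\subset\mathbb R^n$, where $N$ is the number of integer points in $P-P$. For simplices with three or four rows the worst case is therefore $\Theta(N)$.

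## 1 Introduction

Intersection cuts from maximal lattice-free sets have undominated coefficients for the continuous variables. To obtain equally strong coefficients for the nonnegative integer variables, Dey and Wolsey [11, Sections 5 and 7] adapt the fill-in procedure of Gomory and Johnson [13] and Johnson [15]. Their scheme has three steps.

1. Choose a maximal lattice-free set $P$ and use its gauge $\pi$ for the continuous variables.
2. Lift $k$ integer variables.
3. Give each other integer column the cost of its cheapest representation by the columns already treated.

The second step is the expensive one, so one would like $k$ to be small. For triangles with integral vertices, or with several integer points inside one side, $k=0$ yields a minimal inequality. For the other triangles, [11, Theorem 52] gives a condition under which $k=1$ does. Higher dimensions are left in [11] for future research.

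Later work has concentrated on the case $k=0$, that of unique lifting; see Conforti, Cornuéjols and Zambelli [10], Basu et al. [3], Basu, Cornuéjols and Köppe [5], and Averkov and Basu [1]. The work closest to ours is that of Basu, Dey and Paat [6]. They study when lifting one variable determines all coefficients and give further sufficient conditions for triangles. We know of no published example of a simplex that needs more than one variable, and of no published upper bound that holds for all simplices.

Let $N(P)=|(P-P)\cap\mathbb Z^n|$. We prove the following.

- For all $n\ge3$ and $m\ge2$ there is a maximal lattice-free simplex in $\mathbb R^n$ for which the least possible $k$ is exactly $m-1$. For fixed $n$ it has $N(P)=O(m)$ and integer data of size $O(m)$, so $k$ is exponential in the bit length of the data.
- For $n=3$ the failure is quantitative. If $k+1\le m/18$ variables are lifted, some fill-in coefficient can still be lowered by more than $1/(128(k+1))$.
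- For fixed $n$, every maximal lattice-free simplex, rational or not, needs only $O(N(P)^{\lfloor(n-1)/2\rfloor})$ sequentially lifted variables. This is a constant for triangles, and it matches the lower bound for $n=3$ and $n=4$.

The change between two and three rows resembles a fact about numerical semigroups: the number of defining relations is bounded for three generators (Herzog [14]) and unbounded for four (Bresinsky [9]). A complicated gap structure does not by itself give our lower bound, because the multiples of one lifted column can repair many gaps. Our simplices are designed so that sums of lifted columns never help.

Section 2 expresses lifting in the space of slack vectors. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 concludes. Results of [11] are numbered as in its version of June 2008.

## 2 Preliminaries

### 2.1 Lifting followed by fill-in

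Let $P\subset\mathbb R^n$, $n\ge2$, be a maximal lattice-free simplex. Let $f\in\operatorname{int}P$ and $r=-f$, and let $\pi$ be the gauge of $P-f$. The mixed integer infinite-group problem is

$$f+\sum_{u\in\mathbb R^n/\mathbb Z^n}u\,x(u)+\sum_{w\in\mathbb R^n}w\,y(w)\in\mathbb Z^n,\qquad x(u)\in\mathbb Z_+,\quad y(w)\ge0,$$

where $x$ and $y$ have finite support. A pair of nonnegative functions $(\phi,\pi')$ is *valid* if $\sum\phi(u)x(u)+\sum\pi'(w)y(w)\ge1$ for all solutions. A valid pair is *minimal* if no other valid pair lies below it, and *extreme* if it is not the average of two distinct valid pairs. The gauge $\pi$ is minimal for the continuous problem, in which $x=0$ [8, 4].

**Definition 1** A *list* of length $k$ is a sequence $(u^1,V_1),\dots,(u^k,V_k)$ in $\mathbb R^n\times\mathbb R_+$. Its *fill-in function* is

$$\phi(u)=\inf\Big\{\sum_j q_jV_j+\pi(w)\ \Big|\ q\in\mathbb Z^k_+,\ \sum_jq_ju^j+w-u\in\mathbb Z^n\Big\}.$$

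The list is *valid* if $\phi(r)\ge1$. A valid list is

1. *sequential* if each $V_j$ is the least nonnegative value for which the first $j$ pairs form a valid list;
2. *complete* if $(\phi,\pi)$ is minimal.

We write $\kappa(P,f)$ for the least length of a complete list, and $\kappa^{\rm seq}(P,f)$ for the least length of a complete sequential list. □

The function $\phi$ is that of [11, (38)]. Fill-in from a finite subgroup is the special case in which the list runs through the nonzero elements of the subgroup. Since $\phi$ is subadditive and $\phi\le\pi$, a list is valid exactly when $(\phi,\pi)$ is. Clearly $\kappa\le\kappa^{\rm seq}$.

**Theorem 2 ([15])** *If $(\phi,\pi')$ is minimal, then $\phi$ is subadditive, $\phi\le\pi'$, and $\phi(u)+\phi(r-u)=1$ for all $u$.* □

The next statement follows [11, Corollary 38 and Proposition 46].

**Proposition 3** *A valid list is complete if and only if $\phi(u)+\phi(r-u)\le1$ for all $u$. If a list is complete and sequential, and $\pi$ is extreme for the continuous problem, then $(\phi,\pi)$ is extreme.*

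**Proof.** Necessity is part of Theorem 2. For sufficiency, let $(\phi',\pi')\le(\phi,\pi)$ be valid. Then $\pi'=\pi$, and $\phi'(u)\ge1-\phi'(r-u)\ge1-\phi(r-u)\ge\phi(u)$.

For the second claim, let $(\phi,\pi)$ be the average of valid pairs $(\phi_1,\pi_1)$ and $(\phi_2,\pi_2)$. Both are minimal, and $\pi_1=\pi_2=\pi$. Suppose $\phi_i(u^l)=V_l$ for $i=1,2$ and all $l<j$. As the list is sequential, $\phi_i(u^j)\ge V_j\ge\phi(u^j)$ for both $i$, so equality holds. By induction $\phi_i(u^j)=V_j$ for all $j$. Theorem 2 now gives $\phi_i\le\phi$, hence $\phi_1=\phi_2=\phi$. □

### 2.2 Slack coordinates

We use the coordinates familiar from the study of lattice-free simplices by Bárány, Howe and Scarf [2].

**Notation:** Inequalities between vectors, strict ones included, hold in every coordinate. The all-ones vector is $\mathbf 1$ and the unit vectors are $e_i$. A set $X\subseteq\mathbb R^{n+1}$ is an *up-set* if $X+\mathbb R^{n+1}_+=X$. In that case $\operatorname{int}X=\{x\mid y<x\text{ for some }y\in X\}$.

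Write $P=\{z\mid Az\le b\}$ with $n+1$ inequalities, and let $\sigma=b-Af>0$. There is a unique $\omega>0$ with $\omega^TA=0$ and $\omega^Tb=1$. We call $\ell(x)=\omega^Tx$ the *level* of $x$. The map

$$g(u,t)=t\sigma-Au$$

is a linear bijection from $\mathbb R^n\times\mathbb R$ to $\mathbb R^{n+1}$. It satisfies $\ell(g(u,t))=t$ and $g(r,1)=b$. Moreover, $g(w,t)\ge0$ if and only if $\pi(w)\le t$.

We identify a list with the vectors $g^j=g(u^j,V_j)$, which may be any vectors of nonnegative level. Put

$$\Lambda=A\mathbb Z^n,\qquad S_0=\Lambda+\mathbb R^{n+1}_+,\qquad S=S_0+\sum_j\mathbb Z_+g^j .$$

The set $S_0$ is a locally finite union of orthants, so it is closed. Definition 1 gives

$$\phi(u)<t\iff g(u,t)\in\operatorname{int}S,\qquad \phi(u)\le t\iff g(u,t)\in\operatorname{cl}S. \tag{1}$$

We say that $g^j$ is *blocked* if $b-qg^j\in S_0+\sum_{l<j}\mathbb Z_+g^l$ for some integer $q\ge1$.

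**Lemma 4**

1. *A list is valid if and only if $b\notin\operatorname{int}S$.*
2. *A valid list is complete if every $x\in\mathbb R^{n+1}$ satisfies $x\in S$ or $b-x\in S$.*
3. *A valid list is sequential if every $g^j$ of positive level is blocked.*

**Proof.** Part 1 is (1) with $(u,t)=(r,1)$. For part 2, if $t<\phi(u)$ then $g(u,t)\notin S$. Hence $g(r-u,1-t)\in S$ and $\phi(r-u)\le1-t$, and Proposition 3 applies. For part 3, lowering $V_j$ by $\epsilon$ replaces $g^j$ by $g^j-\epsilon\sigma$. If $g^j$ is blocked, the first $j$ vectors together with $S_0$ then generate $b-q\epsilon\sigma<b$, so validity is lost. □

## 3 Simplices that need many lifted variables

### 3.1 The construction

Fix integers $n\ge3$ and $m\ge2$. Let $\zeta=m\sum_{i=4}^n(1-z_i)$, so that $\zeta=0$ when $n=3$.

**Definition 5** $P_{n,m}$ is the set of $z\in\mathbb R^n$ at which the following slacks $s=b-Az$ are nonnegative:

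$$\begin{aligned}
s_1&=m+1-2mz_1+mz_2-z_3+\zeta, & s_2&=1+mz_1-z_3+\zeta,\\
s_3&=2m-2mz_2+z_3, & s_4&=mz_1+mz_2+z_3,
\end{aligned}$$

and $s_{i+1}=z_i$ for $4\le i\le n$. □

**Notation:** For $x\in\mathbb R^{n+1}$ let

$$p(x)=(x_1-x_2,\ x_3-x_4),\qquad h(x)=x_1+x_2+x_3+x_4+2m\sum_{i\ge5}x_i .$$

Let $c=(m,2m)$, $D=3m+2+2m(n-3)$ and $\Gamma=\mathbb Z(3m,m)+\mathbb Z(-m,3m)$. We write $|a|$ for the $\ell_1$ norm of $a\in\mathbb R^2$, and set

$$U(a)=\min_{\gamma\in\Gamma}|a-\gamma|,\qquad B(a)=3m-U(c-a).$$

Finally, let $Q=[m,2m]\times[0,m]$ and $Q'=c-Q$.

Direct substitution gives

$$\begin{gathered}h(Az)=0,\qquad p(Az)=z_1(3m,m)+z_2(-m,3m),\\ h(b)=D,\qquad h(b-\mathbf 1)=3m-2,\qquad p(b)=p(b-\mathbf 1)=c.\end{gathered}\tag{2}$$

The matrix $A$ has rank $n$. Hence $P_{n,m}$ is a simplex and $\ell=h/D$.

For integer $x$ with $a=p(x)$, the numbers $h(x)$, $U(a)$ and $B(a)$ all have the parity of $a_1+a_2$. Conversely, every $(a,t)\in\mathbb Z^3$ with $t\equiv a_1+a_2\pmod 2$ equals $(p(x),h(x))$ for some integer $x$. This $x$ can be taken nonnegative if $t\ge|a|$.

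**Lemma 6** *For every $x\in\mathbb R^{n+1}$,*

$$x\in S_0\iff h(\lfloor x\rfloor)\ge U(p\lfloor x\rfloor),\qquad b-x\in\operatorname{int}S_0\iff h(\lfloor x\rfloor)<B(p\lfloor x\rfloor).$$

**Proof.** We first show that $\Lambda=\{x\in\mathbb Z^{n+1}\mid p(x)\in\Gamma,\ h(x)=0\}$. One inclusion is (2). For the other, use columns $4,\dots,n$ of $A$ to clear coordinates $5,\dots,n+1$, and then the first two columns to make $p$ vanish. What remains is an integer multiple of $(1,1,-1,-1,0,\dots,0)$, the third column.

Since $A$ and $b$ are integral, both conditions on the left depend only on $\lfloor x\rfloor$. So let $x$ be integral. If $x\ge\lambda\in\Lambda$, then $h(x)=h(x-\lambda)\ge|p(x-\lambda)|\ge U(p(x))$. Conversely, suppose $h(x)\ge|p(x)-\gamma|$ with $\gamma\in\Gamma$. Choose an integer $y\ge0$ with $p(y)=p(x)-\gamma$ and $h(y)=h(x)$. Then $x-y\in\Lambda$, so $x\in S_0$.

Finally, $b-x\in\operatorname{int}S_0$ means $b-\mathbf 1-x\in S_0$. By (2) this reads $h(x)\le B(p(x))-2$, and parity finishes the proof. □

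The next lemma locates the gap between $B$ and $U$.

**Lemma 7** *We have $U(c)=3m$, and*

$$U(m+i,j)=m+\min\{i+j,\,2m-i-j\},\qquad B(m+i,j)=m+|i-j|\qquad(0\le i,j\le m). \tag{3}$$

*On $Q\cup Q'$ we have $m\le B\le U\le2m$. Outside $(\operatorname{int}Q\cup\operatorname{int}Q')+\Gamma$ we have $B=U$. The squares $Q$ and $Q'$ are different cells of the grid $m\mathbb Z^2$ modulo $\Gamma$.*

**Proof.** By scaling we may take $m=1$. Then $\Gamma$ is the kernel of the map $(i,j)\mapsto i-3j \bmod 10$ on $\mathbb Z^2$. The point $c$ has residue 5, and no integer point of norm at most 2 has this residue. So $U(c)=3$.

For $a$ in $R=[0,1]\times[0,2]$ we have $3=U(c)\le U(a)+U(c-a)\le|a|+|c-a|=3$. Thus $B=U$ on $R$. Rotation by $90^\circ$ preserves $\Gamma$ and $c+\Gamma$, so $B=U$ on all four rotations of $R$. Label each unit cell by the residue of its lower left corner. These four rectangles have labels $\{0,7\}$, $\{8,9\}$, $\{2,5\}$ and $\{3,4\}$. The two remaining labels, 1 and 6, belong to $Q$ and $Q'$.

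A shortest $\ell_1$ path from a point of $Q$ to an integer point can be routed through a corner of $Q$. At the corners $(1,0),(2,1),(2,0),(1,1)$ the values of $U(a)$ are $1,1,2,2$, and those of $U(c-a)$ are $2,2,1,1$. This gives (3), which also shows that $B=U$ on $\partial Q$. The claims for $Q'$ follow from $U(c-a)=3m-B(a)$ and $B(c-a)=3m-U(a)$. □

Up to a constant, the functions in (3) are the largest and smallest height functions of alternating sign matrices [12]. We do not need that theory.

**Proposition 8** *$P_{n,m}$ is a maximal lattice-free simplex, and $N(P_{n,m})=O(m)$ for fixed $n$.*

**Proof.** Since $B(0)=0$, Lemma 6 gives $b\notin\operatorname{int}S_0$. This says that no integer point is interior to $P_{n,m}$.

We claim that $b-\mathbf 1+e_i\in S_0$ for every $i$. For $i\le4$ this vector has $h=3m-1$, and its image under $p$ is a grid neighbour of $c$. Each such neighbour is at distance $3m-1$ from $0$ or from $2c\in\Gamma$. For $i\ge5$ the vector has $p=c$ and $h=5m-2\ge3m$. The claim follows from Lemma 6. Hence some integer point has slack vector at least $\mathbf 1-e_i$. It lies in the relative interior of the $i$th facet, so $P_{n,m}$ is maximal [16].

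For $z\in P_{n,m}-P_{n,m}$, the vector $Az$ is a difference of two nonnegative vectors with $h=D=O(m)$. Its coordinates beyond the fourth give $z_i=O(1)$ for $i\ge4$. By (2), $z_1,z_2=O(1)$. The fourth coordinate then gives $z_3=O(m)$. □

### 3.2 A short list is not complete

Fix $f\in\operatorname{int}P_{n,m}$ and a valid list of length at most $k$. Vectors $g^j\in S_0$ do not affect $S$, so we discard them. Put $g^0=0$. We first show that sums of lifted columns contribute nothing.

**Lemma 9** *For $j\ge1$ we have $p\lfloor g^j\rfloor\in(\operatorname{int}Q\cup\operatorname{int}Q')+\Gamma$. Moreover $S=\bigcup_{j\ge0}(g^j+S_0)$, and so $S$ is closed.*

**Proof.** Let $x\in S\setminus S_0$ and $a=p\lfloor x\rfloor$. Validity gives $b-x\notin\operatorname{int}S_0$, so $B(a)\le h(\lfloor x\rfloor)<U(a)$ by Lemma 6. By Lemma 7, $a$ lies in the stated set and $m\le h(\lfloor x\rfloor)<2m$. This applies to each $g^j$ with $j\ge1$. Therefore $h(\lfloor g^i+g^j\rfloor)\ge2m$ for $i,j\ge1$, which forces $g^i+g^j\in S_0$. □

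**Proposition 10** *Let $\mu\ge0$ be an integer, with $\mu=0$ if $n>3$. If $(8\mu+1)(k+1)<m$, then $\phi(u)+\phi(r-u)>1+\mu/D$ for some $u$.*

**Proof.** *Step 1: two functions on $\mathbb Z^2$.* Define

$$\psi(a)=\min_{j\ge0}\big[h(\lceil g^j\rceil)+U(a-p\lceil g^j\rceil)\big],\qquad \chi(a)=\max_{j\ge0}\big[B(a+p\lfloor g^j\rfloor)-h(\lfloor g^j\rfloor)\big].$$

Both are 1-Lipschitz and have the parity of $a_1+a_2$. By Lemmas 6 and 9, every integer $x$ satisfies

$$x\in S\iff h(x)\ge\psi(p(x)),\qquad b-x\in\operatorname{int}S\iff h(x)<\chi(p(x)). \tag{4}$$

The two conditions cannot hold together, since $b\notin\operatorname{int}S$. So $\chi\le\psi$, and the terms with $j=0$ give $B\le\chi\le\psi\le U$. In particular, all four functions agree at the integer points of $\partial Q$.

*Step 2: counting centres.* The function $\psi$ is a minimum of functions of the form $\text{constant}+|a-\xi|$, with centres $\xi\in p\lceil g^j\rceil+\Gamma$. The function $\chi$ is a maximum of functions of the form $\text{constant}-|a-\xi|$, with centres $\xi\in c-p\lfloor g^j\rfloor+\Gamma$. Call a centre *inner* if it lies in $\operatorname{int}Q$.

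A coset of $\Gamma$ meets $\operatorname{int}Q$ at most once, and $j=0$ gives no inner centre. Let $j\ge1$.

- If $p\lfloor g^j\rfloor\in\operatorname{int}Q+\Gamma$, the corresponding centres of $\chi$ lie in $Q'+\Gamma$.
- If $p\lfloor g^j\rfloor\in\operatorname{int}Q'+\Gamma$, the corresponding centres of $\psi$ lie in $Q'+\Gamma$, because the integer points $p\lceil g^j\rceil$ and $p\lfloor g^j\rfloor$ differ by at most 1 in each coordinate.

So $\psi$ and $\chi$ together have at most $k$ inner centres.

The other centres can be ignored on $Q$. Let $a\in Q\cap\mathbb Z^2$, and let $\xi$ be a centre of $\psi$ that is not inner. The point $a'$ of $Q$ nearest to $\xi$ is an integer point of $\partial Q$, and $|a-\xi|=|a-a'|+|a'-\xi|$. The function centred at $\xi$ therefore has, at $a$, a value of at least

$$\psi(a')+|a-a'|=U(a')+|a-a'|\ge U(a).$$

Thus on $Q\cap\mathbb Z^2$, $\psi$ is the minimum of $U$ and its functions with inner centres. In the same way, $\chi$ is the maximum of $B$ and its functions with inner centres.

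*Step 3: an empty strip.* Let $\rho=4\mu+1$. The abscissas of the inner centres cut $[m,2m]$ into at most $k+1$ intervals with integer ends. One of them has length greater than $8\mu+1$, hence at least $2\rho$. Choose an integer $\alpha$ such that $[\alpha-\rho,\alpha+\rho]$ lies in that interval. By (3), $U$ is concave and $B$ is convex on $Q$. By Step 2, on each row of $Q$ restricted to $[\alpha-\rho,\alpha+\rho]$, the function $\psi$ is concave and $\chi$ is convex.

The difference $\psi(\alpha+\rho,\beta)-\psi(\alpha-\rho,\beta)$ is even, and it changes by at most 2 when $\beta$ increases by 1. By (3) it equals $2\rho$ at $\beta=0$ and $-2\rho$ at $\beta=m$. So it vanishes for some integer $\beta\in[0,m]$. In this row $\psi$ is concave with increments $\pm1$. Hence at $a=(\alpha,\beta)$,

$$\psi(a)-\rho=\psi(\alpha\pm\rho,\beta)\ge\tfrac12\big(\chi(\alpha-\rho,\beta)+\chi(\alpha+\rho,\beta)\big)\ge\chi(a).$$

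By parity, $\psi(a)-\chi(a)\ge4\mu+2$.

*Step 4: the column $u$.* Choose an integer $x$ with $p(x)=a$ and $h(x)=\chi(a)$, and write $x=g(u,t)$. By (4), $b-x\notin\operatorname{int}S$. So $\phi(r-u)\ge1-t$ by (1).

The vector $x+\mu\mathbf 1$ has $p=a$ and $h=\chi(a)+4\mu<\psi(a)$, so it is not in $S$. Since $h(\sigma)=D$, we have $\sigma\le D\mathbf 1$, and thus $g(u,t+\mu/D)\le x+\mu\mathbf 1$. As $S$ is a closed up-set, (1) gives $\phi(u)>t+\mu/D$. □

### 3.3 The exact number

**Proposition 11** *The vectors $g^i=(m+i,0,0,-i,0,\dots,0)$, $1\le i\le m-1$, form a complete sequential list for $P_{n,m}$.*

**Proof.** We have $p(g^i)=(m+i,i)$ and $h(g^i)=m=B(p(g^i))$. A sum $g^i+g^j$ has $h=2m$, and its image under $p$ is at distance $2|m-i-j|\le2m$ from $(3m,m)$. So it lies in $S_0$, and $S=\bigcup_{i\ge0}(g^i+S_0)$ with $g^0=0$. By Lemma 6, $b-g^i\notin\operatorname{int}S_0$ for all $i\ge0$. Hence the list is valid.

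For $i\ge1$ we have $h(b-g^i)=D-m\ge2m=U(p(b-g^i))$. So $b-g^i\in S_0$, each $g^i$ is blocked, and the list is sequential.

Define $\psi$ as in the previous proof. By (3), $\psi\le B$ at the integer points of $Q$. Since $\psi\le U$, Lemma 7 gives $\psi(a)\le B(a)$ for all integer $a\notin\operatorname{int}Q'+\Gamma$. For such $a$,

$$\psi(a)+\psi(c-a)\le B(a)+U(c-a)=3m .$$

Exchanging $a$ and $c-a$ shows that $\psi(a)+\psi(c-a)\le 3m$ for all $a\in\mathbb Z^2$.

Now let $x\notin S$ and $a=p\lfloor x\rfloor$. Then $h(\lfloor x\rfloor)\le\psi(a)-2$. The vector $b-\mathbf 1-\lfloor x\rfloor$ therefore has $p=c-a$ and $h\ge3m-\psi(a)\ge\psi(c-a)$. It lies in $S$ and is at most $b-x$, so $b-x\in S$. By Lemma 4 the list is complete. □

**Theorem 12** *Let $n\ge3$, $m\ge2$ and $f\in\operatorname{int}P_{n,m}$. Then*

$$\kappa(P_{n,m},f)=\kappa^{\rm seq}(P_{n,m},f)=m-1 .$$

*If $n=3$ and $18(k+1)\le m$, then the fill-in function of every valid list of length $k$ satisfies $\phi(u)+\phi(r-u)>1+\frac1{64(k+1)}$ for some $u$.*

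**Proof.** The equalities follow from Propositions 3, 10 (with $\mu=0$) and 11. For the last claim put $X=m/(k+1)\ge18$, and let $\mu$ be the largest integer with $8\mu+1<X$. Then $\mu\ge(X-9)/8\ge X/16$ and $D\le4m$, so Proposition 10 applies with $\mu/D\ge 1/(64(k+1))$. □

In the last case, Theorem 2 shows that every minimal pair below $(\phi,\pi)$ lowers the coefficient of $u$ or of $r-u$ by more than $1/(128(k+1))$. The first claim also implies that fill-in from a finite subgroup is never minimal when the subgroup has order less than $m$.

**Example 13** For $n=3$ and $f=(\frac12,\frac12,0)$, the list of Proposition 11 consists of the columns

$$u^i=\Big(-\frac{3m+4i}{10m},\ \frac{m-2i}{10m},\ \frac{m-2i}{5}-\frac{m^2}{3m+2}\Big),\qquad 1\le i\le m-1,$$

each with coefficient $m/(3m+2)$. □

## 4 An upper bound for all simplices

In this section $P\subset\mathbb R^n$ is any maximal lattice-free simplex. We build a complete list in a bounded number of rounds, and we bound the number of variables in each round by counting vertices of unions of cubes.

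**Notation:** Let $d=n+1$. Constants in $O(\cdot)$ depend only on $n$. Scale the rows of $Az\le b$ so that $\ell(x)=\sum_ix_i$. Then $\Lambda$ is a full-rank lattice in $H=\{\ell=0\}$, and $N=N(P)$ is the number of $\lambda\in\Lambda$ with $\|\lambda\|_1\le2$. Unmarked norms and distances refer to the maximum norm. We often use the implication

$$y\in H\ \text{ and }\ (y<\epsilon\mathbf 1\text{ or }y>-\epsilon\mathbf 1)\quad\Longrightarrow\quad\|y\|<n\epsilon, \tag{5}$$

and its version with weak inequalities.

### 4.1 Two covering lemmas

The proof of the first lemma uses the saturation idea of Rogers [17].

**Lemma 14** *There is a lattice $\Lambda'\supseteq\Lambda$ in $H$ that has the same vectors of $\ell_1$ norm at most 2 as $\Lambda$, and whose $\ell_1$ covering radius is at most 4. No $\lambda'\in\Lambda'$ satisfies $\lambda'<b$.*

**Proof.** The nonzero vectors of lattices with the first property are uniformly bounded away from zero. So these lattices have bounded index over $\Lambda$, and we may take a maximal one, $\Lambda'$. Every $y\in\frac12\Lambda'$ is within $\ell_1$ distance 2 of $\Lambda'$, since otherwise $\Lambda'\cup(y+\Lambda')$ would be a larger such lattice. The covering radius $R$ thus satisfies $R\le R/2+2$.

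Since $P$ contains an integer point, some $\lambda\in\Lambda$ has $\lambda\le b$. If $\lambda'<b$, then $b-\lambda$ and $b-\lambda'$ are nonnegative of level 1, so $\|\lambda-\lambda'\|_1\le2$. Then $\lambda'\in\Lambda$, and $P$ is not lattice-free. □

We start our list with a basis of $\Lambda'$. These $n$ vectors have level 0 and finite order modulo $\Lambda$, so together with $S_0$ they generate $\Lambda'+\mathbb R^d_+$. **From now on, $\Lambda$ denotes $\Lambda'$ and $S_0$ denotes $\Lambda'+\mathbb R^d_+$.**

We still have $b\notin\operatorname{int}S_0$, and every point of $H$ is now within distance 4 of $\Lambda$. A set of $\ell_1$ diameter at most 2 contains at most $N$ points of a coset of $\Lambda$. Hence a ball of radius $O(1)$ contains $O(N)$ such points.

Let $\eta=1/(12d)$.

**Lemma 15** *There is a set $\Theta\subset S_0\setminus\operatorname{int}S_0$ of $O(1)$ points, each of level at most $1/3$, such that every $y\in H$ with $\operatorname{dist}(y,\Lambda)\le\eta$ satisfies $y\le\theta+\lambda$ for some $\theta\in\Theta$ and $\lambda\in\Lambda$.*

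**Proof.** It is enough to find $O(1)$ points $\theta\notin\operatorname{int}S_0$ with $\|\theta\|\le2\eta$ that have the covering property. Each can then be moved in direction $\mathbf 1$ until it first lies in $S_0$. The step is at most $2\eta$, so the resulting level is at most $4d\eta=1/3$.

Translate $y$ so that $\delta:=\|y\|=\operatorname{dist}(y,\Lambda)$. If $\delta=0$, take $\theta=0$. Otherwise let $K=nd$. We call $\eta$, and each successive minimum of $\Lambda$ smaller than $\eta$, a *scale*. There are at most $d$ scales.

*Case 1: $\tau/K\le\delta\le K\tau$ for some scale $\tau$.* Let $\epsilon=\tau/(nK)$. Among the points $y$ that fall under this case for the given $\tau$, choose a maximal set with pairwise distances greater than $\epsilon$. It has $O(1)$ points $y^0$, and each $y$ is at most one of the vectors $\theta=y^0+\epsilon\mathbf 1$. If a lattice vector $\lambda$ satisfied $\lambda<\theta$, then (5) would give $\|y^0-\lambda\|<\tau/K$, which is false. So $\theta\notin\operatorname{int}S_0$.

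*Case 2: there is no such scale.* Let $\tau$ be the least scale with $\tau\ge\delta$, so that $\delta<\tau/K$. Let $W$ be the span of the lattice vectors of norm less than $\tau$. Every scale below $\tau$ is less than $\delta/K$, so $W$ has a basis of lattice vectors of norm less than $\delta/K$. By rounding coefficients, each point of $W$ is within $n\delta/(2K)=\delta/(2d)$ of $\Lambda$.

Let $(t,w)$ solve the linear program

$$\min\{t\mid y-w\ge-t\mathbf 1,\ w\in W\}.$$

Then $0\le t\le\delta$ and $\|y-w\|\le nt$. By duality there is a nonzero $\nu\ge0$, orthogonal to $W$, such that $(y-w)_i=-t$ on the support $I$ of $\nu$.

Choose $\lambda\in\Lambda$ with $\|w-\lambda\|\le\delta/(2d)$. From $\delta\le\|y-\lambda\|\le nt+\delta/(2d)$ we get $t\ge\delta/(2d)$. Hence $y-\lambda$ is nonpositive on $I$, and all its coordinates are at most $d\delta<\tau/n$. So $y-\lambda\le\theta$, where $\theta$ is $0$ on $I$ and $\tau/n$ elsewhere.

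If a lattice vector $\lambda'$ satisfied $\lambda'<\theta$, then $\|\lambda'\|<\tau$ by (5). So $\lambda'\in W$ and $0=\nu^T\lambda'<0$, a contradiction. Thus $\theta\notin\operatorname{int}S_0$. As $\theta$ depends only on $\tau$ and $I$, this case uses at most $d2^d$ points. □

### 4.2 Counting minimal elements

For a closed up-set $X$ define $X^*=\{x\mid b-x\notin\operatorname{int}X\}$. This is again a closed up-set. From the description of the interior of an up-set,

$$X^{**}=X,\qquad (X\cup Y)^*=X^*\cap Y^*,\qquad (X\cap Y)^*=X^*\cup Y^*. \tag{6}$$

We need the following result of Boissonnat, Sharir, Tagansky and Yvinec. A *vertex* of a union of axis-parallel cubes in general position is a point that lies on $d$ mutually orthogonal facets and in the interior of no cube.

**Theorem 16 ([7])** *For fixed $d\ge2$, the union of $M$ axis-parallel cubes of equal size, in general position in $\mathbb R^d$, has $O(M^{\lfloor d/2\rfloor})$ vertices.* □

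**Proposition 17** *Let $T$ be formed by unions and intersections from $O(1)$ sets of the form $v+S_0$ or $(v+S_0)^*$, where $0\le\ell(v)\le1/2$. If $S_0\subseteq T\subseteq\{\ell\ge0\}$, then $T$ has $O(N^{\lfloor d/2\rfloor-1})$ minimal elements modulo $\Lambda$.*

**Proof.** After a lattice translation, a minimal element has the form $y+t\mathbf 1$ with $y\in H$, $\|y\|\le4$ and $t\ge0$. Since $0\in T$, we have $t\le4$. The $N$ lattice vectors of $\ell_1$ norm at most 2 have maximum norm at most 1. Each class of minimal elements therefore has at least $N$ members in $[-9,9]^d$. It remains to show that this box contains $O(N^{\lfloor d/2\rfloor})$ minimal elements.

Let $C=[-10,10]^d$. The set $v+S_0$ is the union of the orthants $\{x\ge a\}$ with $a\in v+\Lambda$. The set $(v+S_0)^*$ is the complement of the union of the orthants $\{x<a\}$ with $a\in b-v+\Lambda$. The apexes have level in $[0,1]$, so an orthant that meets $C$ has an apex of norm $O(1)$. Keep only these $O(N)$ orthants. The same unions and intersections then define a closed up-set $T_0$ that agrees with $T$ on $C$.

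Now lower each apex by a generic vector in $(0,\epsilon)^d$. The resulting closed up-set $T_\epsilon$ satisfies $T_0\subseteq T_\epsilon\subseteq T_0-\epsilon\mathbf 1$.

Let $x\in[-9,9]^d$ be minimal in $T$, and hence in $T_0$. As $\epsilon\to0$, the sets $\{y\in T_\epsilon\mid y\le x\}$ shrink to $x$. Indeed, they are star-shaped about $x$, so otherwise they would contain points at a fixed positive distance from $x$, and a limit of those would contradict minimality in $T_0$. For small $\epsilon$ these sets are thus compact, and they contain minimal elements of $T_\epsilon$ close to $x$. Applying this to any finite collection of such $x$, we see that it suffices to bound the number of minimal elements of $T_\epsilon$ in $\operatorname{int}C$.

Replace each orthant by a cube with the same apex, all cubes having one large generic side length. This changes nothing in $C$. Let $y\in\operatorname{int}C$ be minimal in $T_\epsilon$. For each $i$, one of the perturbed defining sets, say $X_i$, contains $y$ but no point $y-te_i$ with $t>0$. Whichever form $X_i$ has, $y$ is interior to none of its cubes, and $y$ lies on a facet orthogonal to $e_i$ of one of them. So $y$ is a vertex of the union of the cubes of $X_1,\dots,X_d$. There are $O(1)$ choices of $(X_1,\dots,X_d)$, and Theorem 16 applies to each with $M=O(N)$. □

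### 4.3 The lifting procedure

We maintain a closed $\Lambda$-invariant up-set $T$, initially $S_0$, such that

$$\text{no } x,y\in T \text{ satisfy } x+y<b. \tag{7}$$

A point $x$ is *decided* if $x\in T$ or $b-x\in T$. A point $v$ is *admissible* if

1. $1/3\le\ell(v)\le1/2$;
2. $b-2v\notin\operatorname{int}S_0$;
3. $b-2v\in S_0$ or $b-v\in T$.

A *round at $v$* replaces $T$ by

$$T'=T\cup\big((v+S_0)\cap T^*\big).$$

**Lemma 18** *If $v$ is admissible, then $T'$ satisfies (7), and every point of $v+S_0$ is decided after the round. Every minimal element $x$ of $T'$ outside $T$ has level at least $1/3$, and satisfies $b-x\in T$ or $b-2x\in S_0$.*

**Proof.** If $x\in T$ and $y\in T^*$, then $x+y<b$ is impossible by the definition of $T^*$. If $x,y\in v+S_0$, it is impossible by condition 2. This gives (7). A point $x\in v+S_0$ either lies in $T^*$, and so in $T'$, or satisfies $b-x\in T$.

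Let $x$ be a minimal element of $T'$ outside $T$. Then $\ell(x)\ge\ell(v)\ge1/3$. Suppose $b-x\notin T$. Since $T$ is closed, a neighbourhood of $x$ lies in $T^*$. So $x$ is minimal in $v+S_0$, that is, $x\in v+\Lambda$. Then $b-v\notin T$, and condition 3 gives $b-2x\in S_0$. □

**Lemma 19** *There is a sequence of $O(1)$ rounds at admissible points after which every point is decided.*

**Proof.** Let $E=\{\ell=1/2\}$.

*First phase.* For each $\theta\in\Theta$ there are $2^n$ solutions of $2v\in b-\theta+\Lambda$ modulo $\Lambda$. By Lemma 15 they are admissible whatever $T$ is. Perform a round at each of them.

If $q\in E$ and $\operatorname{dist}(b-2q,\Lambda)\le\eta$, then $b-2q\le\theta+\lambda$ for some $\theta$ and $\lambda$. So $q\ge(b-\theta-\lambda)/2$, and $q\in v+S_0$ for one of these $v$. In particular, $b/2$ is decided.

*Second phase.* Let $\epsilon=\eta/(2n)$, and suppose that some point is still undecided. We claim that there is $q\in E$ with

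$$b-q+\epsilon\mathbf 1\in T,\qquad q\notin v+S_0\ \text{ for every } v \text{ used so far}. \tag{8}$$

Suppose first that $E$ contains an undecided point. Since $E$ is connected and contains $b/2$, it has an undecided point $q$ and a decided point $q'$ with $\|q-q'\|\le\epsilon$. Replacing them by $b-q$ and $b-q'$ if necessary, we may assume $b-q'\in T$. Then (8) holds.

Suppose instead that all of $E$ is decided. Take an undecided point $x$. Replacing it by $b-x$ if necessary, we may assume $\ell(x)\ge1/2$. Choose $q\in E$ with $q\le x$. Since $x$ is undecided, $q$ lies neither in $T$ nor in any set $v+S_0$ used so far. As $q$ is decided, $b-q\in T$, and again (8) holds.

By the first phase, $\operatorname{dist}(b-2q,\Lambda)>\eta$. Put $v=q-\epsilon\mathbf 1$. Then $\ell(v)=\frac12-\frac1{24n}$ and $b-v\in T$. If a lattice vector $\lambda$ satisfied $\lambda<b-2v$, then (5) would give $\|b-2q-\lambda\|<2n\epsilon=\eta$. So $v$ is admissible, and we perform a round at $v$.

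The set $v+S_0$ contains every point within distance $\epsilon$ of $q+\Lambda$. By (8), the successive points $q$ are thus more than $\epsilon$ apart modulo $\Lambda$. The covering radius of $\Lambda$ is at most 4, so the second phase ends after $O(1)$ rounds. □

**Theorem 20** *For each $n\ge2$ there is a constant $C_n$ such that*

$$\kappa^{\rm seq}(P,f)\le C_n\,N(P)^{\lfloor(n-1)/2\rfloor}$$

*for every maximal lattice-free simplex $P\subset\mathbb R^n$ and every $f\in\operatorname{int}P$. If $\pi$ is extreme for the continuous problem, the resulting inequality is extreme.*

**Proof.** Perform the rounds of Lemma 19. By (6), each set $T$ that occurs satisfies the hypotheses of Proposition 17. After the $n$ vectors of level 0, append in each round one representative of every class of minimal elements of $T'$ outside $T$. The list has length $n+O(N^{\lfloor d/2\rfloor-1})$, and $\lfloor d/2\rfloor-1=\lfloor(n-1)/2\rfloor$.

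Each $T$ is closed and has nonnegative level, so each of its points lies above a minimal element. Hence, after every round, $T$ is the union of $S_0$ and the sets $g+S_0$ over the vectors $g$ appended so far. By Lemma 18, every appended vector is blocked and has level at least $1/3$.

Consider the final $T$ and $S$. An element of $S$ that uses at most two appended vectors, counted with multiplicity, lies in $T+T$. By (7) it is not strictly below $b$. An element that uses three or more has level at least $1=\ell(b)$, so it is not strictly below $b$ either. Thus $b\notin\operatorname{int}S$. Also $T\subseteq S$ and every point is decided. By Lemma 4 the list is valid, complete and sequential. The last claim is Proposition 3. □

Combining Proposition 8 with Theorems 12 and 20 gives the worst case.

**Corollary 21** *Let $n\in\{3,4\}$. Over all maximal lattice-free simplices $P\subset\mathbb R^n$ with $N(P)\le N$ and all $f\in\operatorname{int}P$, the largest values of $\kappa(P,f)$ and of $\kappa^{\rm seq}(P,f)$ are both $\Theta(N)$ as $N\to\infty$.* □

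## 5 Conclusion

Lifting a bounded number of variables and then filling in gives a minimal inequality for every maximal lattice-free triangle. This does not extend to three rows. For tetrahedra the number of variables needed can be exponential in the bit length of the data, and its worst case is proportional to the number of integer points in $P-P$. The same order holds for simplices with four rows.

For $n\ge5$ our bounds are $\Omega(N)$ and $O(N^{\lfloor(n-1)/2\rfloor})$, and the correct exponent remains open. We have not tried to optimize the constants $C_n$.
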